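\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dH}{d_{\mathrm{H}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Polynomial-Time Computation of Augustin Information\\
and a R\'{e}nyi Information Measure of Order above $1/2$\\
for Sources with Exponentially Fading Memory}
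\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider two dependent random strings of length $n$ over finite alphabets.
Their Augustin information and their R\'{e}nyi information measure, in the sense of Lapidoth--Pfister and Tomamichel--Hayashi, are minima over distributions on strings, and existing algorithms take time exponential in $n$.
This paper studies strictly positive sources with exponentially fading memory, which include hidden Markov sources with uniformly positive transition and emission probabilities.
For every order $\alpha\in(1/2,1)\cup(1,\infty)$, we prove that the optimal values and the minimizers inherit exponentially fading memory, with no weak-dependence assumption.
Both quantities can therefore be computed to additive error $\eps$ in $(n/\eps)^{O(1)}$ operations, and their rates for a stationary source in $\eps^{-O(1)}$ operations.
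The exponents depend on $\alpha$ and the memory parameters.
The rates are infinitely differentiable in $\alpha>1/2$ and along smooth families of sources, which yields exact error exponents for testing against independent Markov sources.
For the R\'{e}nyi information measure, smoothness in the source fails at every order $\alpha\in(0,1/2]$.
At $\alpha=1/2$, the rate for a binary Markov chain is given by Onsager's formula for the planar Ising model.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Let $\cU$ and $\cV$ be finite alphabets, and let $p$ be a probability distribution on $\cU^n\times\cV^n$, which we call a source.
Write $p(u,v)=P(u)W(v|u)$.
For $\alpha\in(0,1)\cup(1,\infty)$, the Augustin information \cite{Augustin,Nakiboglu} and the R\'{e}nyi information measure \cite{LP19,TH} of the source are
\begin{align}
A_\alpha(p)&\coloneqq\min_{q\in\Delta(\cV^n)}\E_{u\sim P}\left[D_\alpha(W(\cdot|u)\parallel q)\right],\label{eq:A}\\
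J_\alpha(p)&\coloneqq\min_{x\in\Delta(\cU^n)}\min_{y\in\Delta(\cV^n)}D_\alpha(p\parallel x\otimes y).\label{eq:J}
\end{align}
Here $\Delta(S)$ is the set of distributions on $S$, and
$D_\alpha(\mu\parallel\nu)\coloneqq(\alpha-1)^{-1}\log\sum_s\mu(s)^\alpha\nu(s)^{1-\alpha}$.
The first quantity governs error exponents in channel coding \cite{Nakiboglu}, and the second governs those in testing against independence \cite{LP18,TH}.

Tsai, Wang, Cheng, and Li \cite{TWCL} proved that the algorithm of Kamatsuka et al.\ \cite{KKY} for \eqref{eq:J} contracts Hilbert's projective metric when $\alpha>1/2$.
They obtained a similar result for Augustin's iteration for \eqref{eq:A} when $1/2<\alpha<3/2$.
The contraction factors do not depend on the dimension, but one iteration costs $\abs{\cU\times\cV}^n$ operations.
For a memoryless source this is harmless, because both quantities are additive.

For a source with memory, additivity is lost.
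Even if $p$ is a Markov chain, the minimizers need not be Markov of any order.
Each iteration sums out a whole string and so creates longer-range dependence, and the minimizers are limits of infinitely many iterations.
It is thus unclear whether they have short approximate descriptions, and whether the per-letter values have phase transitions.

We settle these questions for $\alpha>1/2$ and the following class of sources.
For an interval $I\subseteq[n]$, let $p_I$ be the marginal of $p$ on the positions in $I$.
For any family $(f_I)$ indexed by intervals, put $f_\emptyset\coloneqq0$ and
\begin{equation}\label{eq:mobius}
\nabla f_{[i,j]}\coloneqq f_{[i,j]}-f_{[i+1,j]}-f_{[i,j-1]}+f_{[i+1,j-1]},
\quad\text{so that}\quad
f_\Lambda=\sum_{I\subseteq\Lambda}\nabla f_I.
\end{equation}

\begin{definition}\label{def:fading}
Let $B>0$ and $\theta\in(0,1)$.
A source $p$ is \emph{$(B,\theta)$-fading} if it is strictly positive and $\norm{\nabla\log p_I}\leq B\theta^{\abs I}$ for every interval $I$.
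A stationary source is $(B,\theta)$-fading if all its finite segments are.
\end{definition}

In words, revealing one more letter from the distant past changes the conditional log-probability of the present letter by an exponentially small amount.
The constant $B$ may be arbitrarily large, and $\theta$ may be arbitrarily close to $1$.
Our results are as follows.

\begin{itemize}
\item For a $(B,\theta)$-fading source and $\alpha\in(1/2,1)\cup(1,\infty)$, the optimal values and the logarithms of the minimizers obey exponential bounds of the same form (Theorem~\ref{thm:main}).
Hence $A_\alpha(p)$ and $J_\alpha(p)$ can be computed to error $\eps$ in $(n/\eps)^{O(1)}$ operations.
For a stationary source, the rates
\[
a_\alpha\coloneqq\lim_{n\to\infty}\frac{A_\alpha(p_{[n]})}{n},\qquad
j_\alpha\coloneqq\lim_{n\to\infty}\frac{J_\alpha(p_{[n]})}{n}
\]
can be computed in $\eps^{-O(1)}$ operations.
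The exponents depend on $\alpha$, $B$, and $\theta$.

\item Both rates are infinitely differentiable in $\alpha\in(1/2,\infty)$ and along smooth families of stationary fading sources (Theorem~\ref{thm:smooth}).
For $\alpha\in(1/2,1)$, the rate $j_\alpha$ and its derivative give optimal pairs of error exponents for testing against independent Markov sources of unknown order (Corollary~\ref{cor:testing}).

\item The order $1/2$ is the exact threshold for the smoothness of $j_\alpha$.
For each $\alpha\in(0,1/2]$, there is a smooth family of strictly positive Markov sources along which $j_\alpha$ is not twice continuously differentiable (Theorem~\ref{thm:threshold}).
\end{itemize}

\paragraph{Notations}
We set $[n]\coloneqq\{1,\ldots,n\}$.
Intervals of positions consist of integers, and $[i,j]=\emptyset$ if $j<i$.
The norm $\norm{\cdot}$ is the supremum norm.
Powers and logarithms of distributions are taken entry-wise.
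An operation is an arithmetic operation, an exponential, or a logarithm.

\section{Related Work}

Apart from \cite{TWCL}, linear convergence is known for a modification of Augustin's iteration for all $\alpha>1/2$ \cite{CTL}, and for a quantum version of \eqref{eq:J} for $\alpha\in(1,2]$ \cite{Burri}.
For $\alpha\in[1/2,1)$, problem \eqref{eq:J} amounts to computing an operator norm of a non-negative matrix, for which a fast interior-point method is available \cite{PS}.
All these methods process the full table of probabilities.

For sources with memory, Birch \cite{Birch} proved exponential convergence of the conditional entropies of functions of positive Markov chains, and Han and Marcus \cite{HM} proved analyticity of the entropy rate.
R\'{e}nyi entropy and divergence rates have been studied for Markov sources \cite{RAC} and for hidden Markov and more general sources \cite{Fuh,WLXH}.
Hayashi and Watanabe \cite{HW} treat conditional R\'{e}nyi entropies of Markov chains under ``non-hidden'' assumptions, which make the side information itself Markov.
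In each of these cases the $n$-letter quantity has an explicit formula, unlike \eqref{eq:A} and \eqref{eq:J}.
We know of no earlier polynomial-time algorithm or smoothness theorem for these two quantities that covers all strictly positive Markov sources.

The closest mathematical results state that summing out part of each letter preserves the Gibbs property \cite{CU,KP}, and even exponential decay of memory \cite{Piraino}.
Weighted thermodynamic formalism \cite{BF} handles a fixed finite tower of such sums.
The decay rate in these results may deteriorate with each sum, so they do not control an infinite iteration.
Our proof takes the contraction from \cite{TWCL,CTL}.
It also adapts the renewal estimates of Bressaud, Fern\'{a}ndez, and Galves \cite{BFG} and the dyadic variance bound familiar from mixing sequences \cite{Ibragimov}.
The new steps are an average over all ways of cutting the source in two (Lemma~\ref{lem:weak}), and a bound on the effect of one sum whose linear term has coefficient exactly one (Lemma~\ref{lem:quadratic}).

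\section{Preliminaries}

Hilbert's projective metric between positive vectors is
\[
\dH(\mu,\nu)\coloneqq\log\max_{s,s'}\frac{\mu(s)\nu(s')}{\nu(s)\mu(s')}.
\]
If $\mu$ and $\nu$ are distributions with $\dH(\mu,\nu)\leq r$, then $\mu\geq e^{-r}\nu$.
Their total variation distance is therefore at most $1-e^{-r}\leq r$.
We use these facts without further comment.

We work with real functions of strings $z=(z_1,\ldots,z_n)$, whose letters $z_i=(w_i,u_i,v_i)$ range over a product of three finite sets.
The component $w$ is a parameter that is never summed out.
Define
\[
L_vf(w,u)\coloneqq\log\sum_ve^{f(w,u,v)},\qquad
L_uf(w,v)\coloneqq\log\sum_ue^{f(w,u,v)},
\]
and regard the results again as functions of $z$.
Every statement about $L_v$ below also holds for $L_u$.

For $1\leq i\leq j<n$, the \emph{gap} $G=(i,j]$ splits a string into a left part $z_L$ on $[1,i]$, a middle part $z_G$, and a right part $z_R$ on $[j+1,n]$.
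Its length is $\abs G=j-i$.
The gap $(i,i]$ is called the \emph{cut} at $i$.
We write $(i,j]\subseteq(i',j']$ if $i'\leq i$ and $j\leq j'$.

\begin{definition}
For a function $f$ and a gap $G$, let $\delta_G(f)$ be the largest absolute value of the mixed difference
\[
f(z_L,z_G,z_R)-f(z_L',z_G,z_R)-f(z_L,z_G,z_R')+f(z_L',z_G,z_R'),
\]
and let $\dist_G(f)\coloneqq\min\{\norm{f-\tilde f}:\delta_G(\tilde f)=0\}$.
We call $f$ \emph{$(B,\theta)$-local} if $\delta_G(f)\leq B\theta^{\abs G}$ for all gaps, including cuts.
\end{definition}

Equivalently, $\delta_G(f)$ is the largest distance in $\dH$ between $e^{f(z_L,z_G,\cdot)}$ and $e^{f(z_L',z_G,\cdot)}$.
It vanishes exactly when $f=f_1(z_L,z_G)+f_2(z_G,z_R)$ for some $f_1$ and $f_2$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\roman*)]
\item Both $\delta_G$ and $\dist_G$ are seminorms that do not increase when $G$ is enlarged, and $\dist_G\leq\delta_G\leq4\dist_G$.
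\item $\norm{L_vf-L_vf'}\leq\norm{f-f'}$.
\item If $G$ is a cut, then $\dist_G(L_vf)\leq\dist_G(f)$.
\end{enumerate}
\end{lemma}

For $\dist_G\leq\delta_G$, subtract from $f$ its mixed difference with fixed $z_L'$ and $z_R'$.
The rest of (i) and (ii) are immediate.
Part (iii) follows from (ii), since $L_v$ preserves the form $f_1(z_L)+f_2(z_R)$.

We use the following optimality conditions from \cite[Lemma~16]{LP19} and \cite[Lemma~13]{Nakiboglu}; see also \cite{TWCL}.

\begin{lemma}\label{lem:optimality}
Let $p$ be strictly positive and $\alpha\in(1/2,1)\cup(1,\infty)$.
The minima in \eqref{eq:A} and \eqref{eq:J} are attained.
All minimizers are strictly positive and satisfy
\begin{gather*}
x(u)^\alpha\propto\sum_vp(u,v)^\alpha y(v)^{1-\alpha},\qquad
y(v)^\alpha\propto\sum_up(u,v)^\alpha x(u)^{1-\alpha},\\
q(v)^\alpha=\sum_u\frac{P(u)W(v|u)^\alpha}{\sum_{v'}W(v'|u)^\alpha q(v')^{1-\alpha}}.
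\end{gather*}
\end{lemma}

The next lemma is a standard consequence of Birkhoff's theorem \cite{Birkhoff}.
Appendix~\ref{sec:omitted} contains a proof.

\begin{lemma}\label{lem:hmm}
Let $p$ be a hidden Markov source, not necessarily time-homogeneous, whose initial and transition probabilities are at least $\beta\in(0,1)$.
Suppose that, at each time, each letter of $\cU\times\cV$ is emitted with probability at least $\beta$ by some hidden state.
Then $p$ is $(B,\theta)$-fading, with $B$ and $\theta$ depending only on $\beta$.
\end{lemma}

In particular, this covers Markov chains on $\cU\times\cV$ whose initial and transition probabilities are at least $\beta$.

\section{Locality of Contractive Fixed Points}\label{sec:locality}

This section isolates a system of equations that contains both optimality conditions, and shows that its solution is local.

\subsection{The Fixed-Point System}

Given functions $H_1,H_2$ and numbers $\abs{c_1}\leq1$ and $\abs{c_2}\leq\gamma$, where $\gamma\in(0,1)$, consider
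\begin{equation}\label{eq:system}
\varphi=c_1L_v(H_1+\psi),\qquad\psi=c_2L_u(H_2+\varphi).
\end{equation}
By Lemma~\ref{lem:basic}~(ii), one round of the two updates is a $\gamma$-contraction in $\psi$.
So the system has a unique solution, and
\begin{equation}\label{eq:size}
\max\{\norm\varphi,\norm\psi\}\leq\frac{\norm{H_1}+\norm{H_2}}{1-\gamma}.
\end{equation}
This is the contraction of \cite{TWCL}, written for logarithms and without normalization.

\subsection{Locality Guarantee}

\begin{theorem}\label{thm:local}
If $H_1$ and $H_2$ are $(B,\theta)$-local, then $\varphi$ and $\psi$ are $(C,\rho)$-local, where $C<\infty$ and $\rho\in(0,1)$ depend only on $B$, $\theta$, and $\gamma$.
\end{theorem}

\begin{remark}\label{rem:closure}
The case $c_1=1$, $c_2=0$ says that $L_v$ maps local functions to local functions, with constants independent of $n$.
By symmetry, so does $L_u$.
\end{remark}

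\subsection{Proof of Theorem~\ref{thm:local}}

We first bound the dependence across cuts.
We then show that the dependence across a gap tends to zero, and finally upgrade this to exponential decay.
The last two steps rest on two lemmas, which are proved in Appendix~\ref{sec:omitted}.

Put $E_1\coloneqq H_1+\psi$ and $E_2\coloneqq H_2+\varphi$.
For a cut $G$, Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:cut}
\begin{split}
\dist_G(\varphi)&\leq\dist_G(H_1)+\dist_G(\psi),\\
\dist_G(\psi)&\leq\gamma\left(\dist_G(H_2)+\dist_G(\varphi)\right).
\end{split}
\end{equation}
It follows that, at every cut,
\begin{equation}\label{eq:b}
\max\{\delta_G(E_1),\delta_G(E_2)\}\leq b\coloneqq\frac{8B}{1-\gamma}.
\end{equation}

\begin{lemma}\label{lem:weak}
Under the assumptions of Theorem~\ref{thm:local}, for each $\eps>0$ there is an integer $r\geq1$, depending only on $\eps,B,\theta,\gamma$, such that $\delta_G(\varphi)\leq\eps$ and $\delta_G(\psi)\leq\eps$ whenever $\abs G\geq r$.
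\end{lemma}

Given a block length $\ell$, write $f[k]\coloneqq\max\{\dist_G(f):\abs G=k\ell\}$, where an empty maximum is zero.
Given $\eta\in(0,1]$, write $\omega(k)\coloneqq e^{-\eta k}/k^2$.

\begin{lemma}\label{lem:quadratic}
For every $b>0$ there are $C_0$ and $\eps_0>0$ with the following property.
Let $0<\eps\leq\eps_0$ and $k\geq4$.
Let $\ell=Mr$, where $M$ and $r$ are positive integers and $(1-e^{-b-1})^M\leq\eps$.
Suppose that
\begin{enumerate}[label=(\roman*)]
\item $\delta_G(E)\leq b$ for every cut $G$;
\item $\dist_G(E)\leq\eps$ whenever $\abs G\geq r$;
\item $E[j]\leq\eps\omega(j)$ for $1\leq j<k$.
\end{enumerate}
Then
\[
(L_vE)[k]\leq E[k-3]+C_0\eps^2\omega(k).
\]
\end{lemma}

Let $\tau\coloneqq\gamma^{-1/4}>1$.
Choose $\eta\in(0,1]$ with $e^{3\eta}<\tau$, and then $k_0\geq4$ such that $\omega(k-3)\leq\tau\omega(k)$ for all $k>k_0$.
With $b$ from \eqref{eq:b}, choose $0<\xi\leq\min\{1,\eps_0/2\}$ such that
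\begin{equation}\label{eq:xi}
(\tau+4C_0)\xi\leq1-\tau^{-1}.
\end{equation}
By Lemma~\ref{lem:weak}, there is $r$ such that each of $\varphi,\psi,H_1,H_2$ has $\dist_G$ at most $\tau^{-2}\xi\omega(k_0)$ whenever $\abs G\geq r$.
Finally, take $\ell=Mr$ with $M$ so large that $(1-e^{-b-1})^M\leq2\xi$ and $B\theta^{k\ell}\leq\xi^2\omega(k)$ for all $k\geq1$.
These choices depend only on $B$, $\theta$, and $\gamma$.

We show by induction on $k$ that
\begin{equation}\label{eq:induction}
\varphi[k]\leq\xi\omega(k),\qquad\psi[k]\leq\tau^{-2}\xi\omega(k).
\end{equation}
For $k\leq k_0$, this follows from the choice of $r$.
For $k>k_0$, the induction hypothesis shows that $E_1$ and $E_2$ satisfy the assumptions of Lemma~\ref{lem:quadratic} with $\eps=2\xi$.
Therefore
\begin{align*}
\varphi[k]&\leq\left(\tau^{-1}+(\tau+4C_0)\xi\right)\xi\omega(k),\\
\psi[k]&\leq\tau^{-4}\left(\tau+(\tau+4C_0)\xi\right)\xi\omega(k).
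\end{align*}
By \eqref{eq:xi} and the inequality $\tau+1-\tau^{-1}\leq\tau^2$, these bounds imply \eqref{eq:induction}.

By Lemma~\ref{lem:basic}~(i), both $\delta_G(\varphi)$ and $\delta_G(\psi)$ are at most $4e^{-\eta\lfloor\abs G/\ell\rfloor}$ when $\abs G\geq\ell$.
For shorter gaps they are at most $b$, by \eqref{eq:cut}.
The theorem follows with $\rho=e^{-\eta/\ell}$.

\section{Polynomial-Time Computation}\label{sec:computation}

We now return to the two information measures and reduce their computation to instances of logarithmic length.

\subsection{The Window Algorithm}

Write $J_I\coloneqq J_\alpha(p_I)$ and $A_I\coloneqq A_\alpha(p_I)$.
Let $(x_I,y_I)$ and $q_I$ be the corresponding minimizers, which Section~\ref{sec:proof_main} shows to be unique.
Let $(f_I)$ be any one of the five families
\begin{equation}\label{eq:five}
J_I,\qquad A_I,\qquad\log x_I,\qquad\log y_I,\qquad\log q_I.
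\end{equation}
For a window length $k\leq n$, the algorithm has two steps.
\begin{enumerate}
\item Compute $f_I$ for the intervals of lengths $k$ and $k-1$ by iterating \eqref{eq:system}.
Up to normalization, this is the algorithm of \cite{KKY} for $J_I$ and that of \cite{CTL} for $A_I$.
\item Output
\begin{equation}\label{eq:window}
\hat f\coloneqq\sum_{i=1}^{n-k+1}f_{[i,i+k-1]}-\sum_{i=2}^{n-k+1}f_{[i,i+k-2]}=\sum_{\abs I\leq k}\nabla f_I.
\end{equation}
For a minimizer, the output is the list of summands.
\end{enumerate}

\subsection{Complexity Guarantee}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $\alpha\in(1/2,1)\cup(1,\infty)$, and let $p$ be $(B,\theta)$-fading.
There are $C<\infty$ and $\rho\in(0,1)$, depending only on $\alpha,B,\theta$, such that each family in \eqref{eq:five} satisfies
\[
\norm{\nabla f_I}\leq C\rho^{\abs I}\quad\text{whenever }\abs I\geq2.
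\]
\end{theorem}

\begin{corollary}\label{cor:algorithm}
Fix $\alpha\in(1/2,1)\cup(1,\infty)$, $B$, and $\theta$, and let $\eps\in(0,1/2)$.
Suppose that $p$ is $(B,\theta)$-fading and that the entries of its marginals $p_I$ can be queried.
\begin{enumerate}[label=(\roman*)]
\item With $(n/\eps)^{O(1)}$ operations and queries, one can compute $A_\alpha(p)$ and $J_\alpha(p)$ to additive error $\eps$, and the minimizers to error $\eps$ in Hilbert's projective metric.
\item If $p$ is a stationary source, then $a_\alpha$ and $j_\alpha$ exist, and
\[
\abs{A_{[k]}-A_{[k-1]}-a_\alpha}+\abs{J_{[k]}-J_{[k-1]}-j_\alpha}\leq\frac{2C\rho^{k+1}}{1-\rho}.
\]
Both rates can be computed to error $\eps$ with $\eps^{-O(1)}$ operations and queries.
\end{enumerate}
\end{corollary}

Indeed, \eqref{eq:mobius} and \eqref{eq:window} give $\norm{\hat f-f_{[n]}}\leq nC\rho^{k+1}/(1-\rho)$, and the error is zero if $k=n$.
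So some $k=O(\log(n/\eps))$ suffices.
There are at most $2n$ subproblems, each of size at most $\abs{\cU\times\cV}^k\leq e^{Bk}$.
By the contraction and \eqref{eq:size}, each is solved to error $\eps/(8n)$ in $O(\log(n/\eps))$ rounds.
This proves (i).
For (ii), stationarity gives $J_{[k]}-J_{[k-1]}=\sum_{m\leq k}\nabla J_{[m]}$, so
\begin{equation}\label{eq:series}
j_\alpha=\sum_{m\geq1}\nabla J_{[m]},\qquad\text{and likewise}\qquad a_\alpha=\sum_{m\geq1}\nabla A_{[m]}.
\end{equation}

\begin{remark}
For a hidden Markov source, the forward recursion answers each query in polynomial time.
Part (ii) also shows that $J_{[n]}-nj_\alpha$ converges.
Unless its limit is zero, the direct estimate $J_{[n]}/n$ needs $n=\Theta(1/\eps)$, and thus a table of size $e^{\Theta(1/\eps)}$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof_main}

Replacing $p$ by $p_I$, we may assume $I=[n]$ with $n\geq2$.
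The idea is to let the parameter $w\in\{0,1\}^n$ switch positions on and off, so that $\nabla f_{[n]}$ becomes a mixed difference.
Define
\[
H(w,u,v)\coloneqq\sum_{I\subseteq[n]}\Big(\prod_{i\in I}w_i\Big)\nabla\log p_I(u_I,v_I)-\sum_{i=1}^n(1-w_i)\log\abs{\cU\times\cV}.
\]
By \eqref{eq:mobius}, $p^w\coloneqq e^{H(w,\cdot,\cdot)}$ is a source.
It is the product of the marginals $p_\Lambda$ over the maximal runs $\Lambda$ of ones in $w$ and of uniform distributions at the other positions.
Only intervals meeting both sides of a gap contribute to a mixed difference.
Hence $H$ is $(4B/(1-\theta)^2,\theta)$-local.
Also, $\norm H=O(n)$.

Below, ``local'' means local with constants depending only on $\alpha,B,\theta$.
By Remark~\ref{rem:closure}, locality is preserved by $L_u$, by $L_v$, and by linear combinations with bounded coefficients.
Put $c\coloneqq(1-\alpha)/\alpha$, and note that $\abs c<1$.

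\paragraph{The R\'{e}nyi information measure}
Let $(\varphi,\psi)$ solve \eqref{eq:system} with $H_1=H_2=\alpha H$ and $c_1=c_2=c$.
Let $(x^w,y^w)$ be a minimizer for $p^w$.
By Lemma~\ref{lem:optimality}, the functions $(1-\alpha)\log x^w$ and $(1-\alpha)\log y^w$ satisfy \eqref{eq:system} up to additive terms depending only on $w$.
Since $c^2\neq1$, adding suitable functions of $w$ turns them into the exact solution.
In particular, the minimizer is unique.
With $X\coloneqq\alpha^{-1}L_v(\alpha H+\psi)$ and $Y\coloneqq\alpha^{-1}L_u(\alpha H+\varphi)$, we obtain
\begin{equation}\label{eq:Jformula}
\begin{gathered}
\log x^w=X-L_uX,\qquad\log y^w=Y-L_vY,\\
(\alpha-1)J_\alpha(p^w)=L_uL_v\big(\alpha H+(1-\alpha)(\log x^w+\log y^w)\big).
\end{gathered}
\end{equation}
All three functions are local by Theorem~\ref{thm:local}.

Set $w_2=\cdots=w_{n-1}=1$ and vary $w_1$ and $w_n$.
Then $p^w$ is $p_\Lambda$ times a uniform distribution, where $\Lambda$ is $[1,n]$, $[2,n]$, $[1,n-1]$, or $[2,n-1]$.
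Extending $x_\Lambda$ and $y_\Lambda$ by uniform letters solves the optimality conditions for $p^w$.
The extensions are therefore $x^w$ and $y^w$, and $J_\alpha(p^w)=J_\Lambda$.
So the mixed differences in $(w_1,w_n)$ of the functions in \eqref{eq:Jformula} are $\nabla\log x_{[n]}$, $\nabla\log y_{[n]}$, and $(\alpha-1)\nabla J_{[n]}$.
They are taken across a gap of length $n-2$, so they are exponentially small in $n$.

\paragraph{The Augustin information}
The functions $\log P^w=L_vH$ and $\log W^w=H-L_vH$ are local.
Take
\[
H_1=\alpha\log W^w,\qquad H_2=\log P^w+\alpha\log W^w,\qquad c_1=-1,\qquad c_2=c.
\]
By Lemma~\ref{lem:optimality}, the solution of \eqref{eq:system} has $\psi=(1-\alpha)\log q^w$, where $q^w$ is the minimizer for $p^w$.
Moreover,
\begin{equation}\label{eq:Aformula}
\log q^w=\alpha^{-1}L_u(H_2+\varphi),\qquad(\alpha-1)A_\alpha(p^w)=-\E_{P^w}[\varphi].
\end{equation}
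As before, $\nabla\log q_{[n]}$ and $(\alpha-1)\nabla A_{[n]}$ are the mixed differences of these two functions in $(w_1,w_n)$.
The first function is local.
For the second, Hoeffding's lemma gives
\[
\left|\E_{P^w}[\varphi]-\lambda^{-1}L_u(\log P^w+\lambda\varphi)\right|\leq\lambda\norm\varphi^2/2,\quad\forall\lambda\in(0,1].
\]
The function $L_u(\log P^w+\lambda\varphi)$ is $(C_1,\rho_1)$-local with constants independent of $\lambda$, and $\norm\varphi=O(n)$ by \eqref{eq:size}.
Thus
\[
\abs{(\alpha-1)\nabla A_{[n]}}\leq C_1\rho_1^{n-2}/\lambda+O(\lambda n^2).
\]
Choosing $\lambda=\rho_1^{n/2}$ proves the theorem.

\begin{remark}\label{rem:uniform}
The right-hand sides of \eqref{eq:Jformula} and \eqref{eq:Aformula} also make sense at $\alpha=1$, where the formulas for $(\alpha-1)J_\alpha$ and $(\alpha-1)A_\alpha$ give zero.
The bounds just proved for $(\alpha-1)\nabla J_I$ and $(\alpha-1)\nabla A_I$ are uniform for $\alpha$ in compact subsets of $(1/2,\infty)$.
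\end{remark}

\section{Smoothness of the Rates}\label{sec:smooth}

This section shows that the rates have no phase transition above order $1/2$, and that $j_\alpha$ can have one at every positive order up to $1/2$.

\subsection{Smoothness Guarantee}

Consider a sequence of functions $F_n$ on strings of length $n$, each depending smoothly on a parameter in an open subset of $\R^d$.
Call the sequence \emph{moderate} if each partial derivative of $F_n$, including $F_n$ itself, has norm bounded by a polynomial in $n$ on each compact parameter set.
A family $(p^\vartheta)_{\vartheta\in\Theta}$ of stationary sources is \emph{smooth} if $\log p^\vartheta_{[n]}$ is moderate and the sources are fading with common constants on each compact subset of $\Theta$.

Stationary Markov sources whose transition probabilities are positive smooth functions of $\vartheta$ form a smooth family.
So do stationary hidden Markov sources with positive smooth transition and emission probabilities, since $\log p^\vartheta_{[n]}$ is then a log-sum-exp of sums of $O(n)$ smooth terms.

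\begin{theorem}\label{thm:smooth}
For a smooth family of stationary sources, $a_\alpha$ and $j_\alpha$ extend to infinitely differentiable functions of $(\alpha,\vartheta)\in(1/2,\infty)\times\Theta$.
At $\alpha=1$, both equal the Shannon mutual information rate.
\end{theorem}

A constant family is smooth, so the theorem applies to every stationary fading source.
This lets us extend the operational interpretation of \cite{LP18,TH} to sources with memory.
Say that a pair $(\mathsf E,\mathsf R)$ is \emph{achievable} if there are acceptance regions $\Omega_n\subseteq\cU^n\times\cV^n$ such that $p_{[n]}(\Omega_n^c)\leq e^{-n\mathsf E+o(n)}$ and, for every fixed $k$,
\[
\sup_{\mu,\nu}\,(\mu_{[n]}\otimes\nu_{[n]})(\Omega_n)\leq e^{-n\mathsf R+o(n)}.
\]
The supremum is over stationary Markov sources of order $k$ on $\cU$ and on $\cV$.

\begin{corollary}\label{cor:testing}
For a stationary fading source and $\alpha\in(1/2,1)$, put
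\[
\mathsf E_\alpha\coloneqq(1-\alpha)^2\,\partial_\alpha j_\alpha,\qquad
\mathsf R_\alpha\coloneqq j_\alpha-\alpha(1-\alpha)\,\partial_\alpha j_\alpha.
\]
The pair $(\mathsf E_\alpha,\mathsf R_\alpha)$ is achievable, and no pair with $\mathsf E>\mathsf E_\alpha$ and $\mathsf R>\mathsf R_\alpha$ is achievable.
\end{corollary}

These pairs trace a continuous arc of the boundary of the achievable region, ending at $(0,j_1)$.
Appendix~\ref{sec:omitted} gives the proofs of Theorem~\ref{thm:smooth} and Corollary~\ref{cor:testing}.

\subsection{The Threshold at One Half}

\begin{theorem}\label{thm:threshold}
\begin{enumerate}[label=(\roman*)]
\item Let $\sigma_1,\sigma_2,\ldots$ be the stationary Markov chain on $\{\pm1\}$ that changes sign with probability $\beta\in(0,1/2)$, and let $(u_i,v_i)=(\sigma_{2i-1},\sigma_{2i})$.
With $\kappa\coloneqq4(1-2\beta)\sqrt{\beta(1-\beta)}$,
\[
j_{1/2}=-\frac1\pi\int_0^\pi\log\frac{1+\sqrt{1-\kappa^2\sin^2t}}{2}\,\mathrm dt.
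\]
The second derivative of $j_{1/2}$ in $\beta$ is unbounded near $\beta=(2-\sqrt2)/4$.
\item For each $\alpha\in(0,1/2)$, the rate $j_\alpha$ is not everywhere differentiable on the family of strictly positive i.i.d.\ sources on $\{\pm1\}^2$.
\end{enumerate}
\end{theorem}

Both families are smooth, so the range of orders for $j_\alpha$ in Theorem~\ref{thm:smooth} cannot be enlarged.

\subsection{Proof of Theorem~\ref{thm:threshold}}

For (i), define $K>0$ by $\tanh2K=1-2\beta$, and let $T$ be the matrix with entries $T(u,v)=\exp(K\sum_{i<2n}\sigma_i\sigma_{i+1})$.
Then $p_{[n]}(u,v)=\frac12(2\cosh2K)^{1-2n}T(u,v)^2$.
At $\alpha=1/2$, problem \eqref{eq:J} asks for the largest singular value of the entry-wise square root of $p_{[n]}$.
Hence
\[
J_{1/2}(p_{[n]})=\log2+(2n-1)\log(2\cosh2K)-\lim_{m\to\infty}\frac1m\log\tr(TT^\top)^m.
\]
The trace is an Ising partition function with coupling $K$ and $2nm$ spins.
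The spins sit at the points $(i,t)\in[2n]\times\mathbb Z/2m\mathbb Z$ with $i+t$ even, and $(i,t)$ is adjacent to $(i\pm1,t\pm1)$.
This is a piece of the square lattice rotated by $45$ degrees.
Boundary conditions do not affect the limiting log-partition function per spin $F(K)$, so $j_{1/2}=2\log(2\cosh2K)-2F(K)$.

Onsager \cite{Onsager} proved that
\[
F(K)=\log(2\cosh2K)+\frac1{2\pi}\int_0^\pi\log\frac{1+\sqrt{1-\kappa^2\sin^2t}}{2}\,\mathrm dt,
\quad\kappa=\frac{2\sinh2K}{\cosh^22K},
\]
and that $F''$ diverges logarithmically where $\sinh2K=1$.
Substituting $\tanh2K=1-2\beta$ gives (i).

For (ii), additivity \cite{LP19} gives $j_\alpha=J_\alpha(p)$, where $p$ now denotes the law of one letter.
Let $u$ be uniform, and let $v$ differ from $u$ with probability $\beta$, independently of $u$.
Suppose that $J_\alpha$ is differentiable at this $p$.
For each minimizer $(x,y)$, the function $D_\alpha(\cdot\parallel x\otimes y)$ touches $J_\alpha$ from above at $p$, so all these functions have the same gradient along the simplex.
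The gradient is $\frac{\alpha}{\alpha-1}\zeta$, where $\zeta\coloneqq e^{(1-\alpha)J_\alpha(p)}((x\otimes y)/p)^{1-\alpha}$.
So $\zeta$ is determined up to an additive constant, which is fixed by $\E_p[\zeta]=1$.
The minimizer is therefore unique, and by symmetry it is uniform.

As $\beta\to0$, the objective at the uniform pair tends to $\log2$.
At a pair of equal point masses it tends to $\frac{\alpha}{1-\alpha}\log2<\log2$.
This is a contradiction for small $\beta$.

\section{Discussions}

For fading sources and orders above $1/2$, the contraction in Hilbert's projective metric controls the memory of the minimizers as well as the number of iterations.
This gives polynomial-time algorithms and smooth rates.
Theorem~\ref{thm:threshold} suggests an informal explanation.
The iterations act as a second spatial direction, in which the $t$-th layer has weight $\abs{1-1/\alpha}^t$.
The system behaves as a one-dimensional one while these weights are summable, and it becomes planar at $\alpha=1/2$.

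Several questions remain open.
Our proof gives large exponents in the running time, and it does not show that the rates are analytic.
It does not cover sources with forbidden words, or the Augustin information of order $\alpha\leq1/2$.
Finally, Theorem~\ref{thm:threshold} concerns smoothness only, and we prove no computational lower bound for $\alpha\leq1/2$.

\appendix

\section{Omitted Proofs}\label{sec:omitted}

\subsection{Proof of Lemma~\ref{lem:hmm}}

Every letter has probability at least $\beta^2$, which settles the case $\abs I=1$.
Let $I=[i,j]$ with $i<j$, and fix the observed letters.
Let $\pi$ be the law of the hidden state at time $i$, let $T_m$ be the transition matrices, and let $Q_m$ be the diagonal matrices of emission probabilities.
With $N\coloneqq T_iQ_{i+1}T_{i+1}\cdots Q_{j-1}T_{j-1}$,
\[
\abs{\nabla\log p_I}=\left|\log\frac{\pi Q_iNQ_j\one}{\pi Q_iN\one}-\log\frac{\pi NQ_j\one}{\pi N\one}\right|\leq\dH(NQ_j\one,N\one).
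\]
We have $\dH(T_{j-1}Q_j\one,T_{j-1}\one)\leq\Gamma\coloneqq2\log(1/\beta)$.
Birkhoff's theorem \cite{Birkhoff} states that a positive matrix whose columns are within distance $\Gamma$ of each other contracts $\dH$ by the factor $\tanh(\Gamma/4)$.
It applies to each $T_{m-1}Q_m$ after deleting the zero columns.
So $\abs{\nabla\log p_I}\leq\Gamma\tanh(\Gamma/4)^{j-i-1}$.

\subsection{Proof of Lemma~\ref{lem:weak}}

We need a variance bound and an averaging lemma.

\begin{lemma}\label{lem:variance}
Let $\mu$ be a positive distribution on strings with $\delta_G(\log\mu)\leq b$ at every cut.
Let $S_1,\ldots,S_N$ depend on disjoint intervals of positions, with $\norm{S_i}\leq M$.
Then
\[
\Var_\mu(S_1+\cdots+S_N)\leq(2-e^{-b})^{\lceil\log_2N\rceil}NM^2.
\]
\end{lemma}

\begin{proof}
At any cut, $\mu$ is at least $e^{-b}$ times the product of its two marginals.
So centered functions $f$ and $f'$ of the two sides satisfy $\E(f-f')^2\geq e^{-b}(\Var f+\Var f')$.
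Equivalently, $\Var(f+f')\leq(2-e^{-b})(\Var f+\Var f')$.
Apply this bound while repeatedly halving the sum.
\end{proof}

For a family $g=(g_i)_{i\in[n-1]}$ of functions of $z$, define
\[
\cD_r(g)\coloneqq\max\frac1r\sum_{i\in\Lambda}\abs{g_i(z)-g_i(z')}.
\]
The maximum is over intervals $\Lambda\subseteq[n-1]$ of length $r$ and strings $z,z'$ that agree on $\Lambda$.
It is zero if there is no such interval.
Fix a reference string $z^\circ$.

\begin{lemma}\label{lem:averaging}
Suppose that $\delta_G(E)\leq b$ at every cut, and let $Kf\coloneqq\sum_ve^Ef/\sum_ve^E$.
If $\norm{g_i}\leq M$ for all $i$, then the family $Kg=(Kg_i)_i$ satisfies
\[
\cD_{2^jr}(Kg)\leq2\cD_r(g)+e^{2b}M(1-e^{-b}/2)^{j/2}.
\]
\end{lemma}

\begin{proof}
Let $z,z'$ agree on an interval $\Lambda$ of length $2^jr$.
Let $\mu$ and $\mu'$ be the laws of $v$ over which $K$ averages at $z$ and at $z'$.
Let $s_i$ be the sign of $Kg_i(z)-Kg_i(z')$.
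Divide $\Lambda$ into $2^j$ blocks of length $r$.
Let $\tilde g_i$ be $g_i$ with all letters outside the block of $i$ replaced by those of $z^\circ$.
Then $\sum_{i\in\Lambda}\abs{g_i-\tilde g_i}\leq\abs\Lambda\cD_r(g)$ at every string.

Since $z$ and $z'$ agree on $\Lambda$, the sum $S\coloneqq\sum_{i\in\Lambda}s_i\tilde g_i$ is the same function of $v_\Lambda$ in both averages.
Hence
\[
\sum_{i\in\Lambda}\abs{Kg_i(z)-Kg_i(z')}\leq2\abs\Lambda\cD_r(g)+\abs{\E_\mu S-\E_{\mu'}S}.
\]
Changing the letters on one side of $\Lambda$ moves the conditional law of $v_\Lambda$ by at most $b$ in $\dH$.
The marginals of $\mu$ and $\mu'$ on $\Lambda$ are mixtures of such conditional laws, so $\mu'_\Lambda\leq e^{2b}\mu_\Lambda$.
Thus
\[
\abs{\E_\mu S-\E_{\mu'}S}\leq\E_{\mu'}\abs{S-\E_\mu S}\leq e^{2b}\sqrt{\Var_\mu S}.
\]
Lemma~\ref{lem:variance} gives $\Var_\mu S\leq\abs\Lambda^2M^2(1-e^{-b}/2)^j$.
\end{proof}

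We now prove Lemma~\ref{lem:weak}.
For $m\in\{1,2\}$ and $i\in[n-1]$, put
\[
h_{m,i}(z)\coloneqq H_m(z)-H_m(z_{\leq i},z^\circ_{>i})-H_m(z^\circ_{\leq i},z_{>i})+H_m(z^\circ).
\]
Then $\norm{h_{m,i}}\leq B$, and $H_m-h_{m,i}$ has zero mixed difference across the cut at $i$.
Let $i\in\Lambda=[l,l']$.
Changing the letters to the right of $\Lambda$ changes $h_{m,i}$ by a mixed difference of $H_m$ across $(i,l']$.
Changing those to the left changes it by a mixed difference across $(l-1,i]$.
Summing over $i$ gives
\begin{equation}\label{eq:h}
\cD_r(h_m)\leq\frac{2B}{(1-\theta)r}.
\end{equation}

Let $(\varphi_i,\psi_i)$ solve \eqref{eq:system} with $H_m$ replaced by $H_m-h_{m,i}$.
By \eqref{eq:cut}, both functions have zero mixed difference across the cut at $i$.
The differences $f_i\coloneqq\varphi_i-\varphi$ and $g_i\coloneqq\psi_i-\psi$ satisfy
\begin{equation}\label{eq:difference}
f_i=c_1\log K_1e^{g_i-h_{1,i}},\qquad g_i=c_2\log K_2e^{f_i-h_{2,i}}.
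\end{equation}
Here $K_1$ averages over $v$ with weights $e^{E_1}$, and $K_2$ averages over $u$ with weights $e^{E_2}$.
Neither operator depends on $i$.
One round of \eqref{eq:difference} is a $\gamma$-contraction, and $\norm{f_i},\norm{g_i}\leq2B/(1-\gamma)$.
So the iterates of \eqref{eq:difference} started at zero converge to $(f_i,g_i)$ at a speed depending only on $B$ and $\gamma$.

Call a family \emph{tame} if it is bounded and its value of $\cD_{2^j}$ tends to zero as $j\to\infty$, both uniformly over all $n$ and all systems with the given $B,\theta,\gamma$.
By \eqref{eq:h}, the families $h_1$ and $h_2$ are tame.
Tameness is preserved by linear combinations with bounded coefficients, by exponentials, by logarithms of families bounded away from zero, and by uniform limits.
By \eqref{eq:b} and Lemma~\ref{lem:averaging}, it is also preserved by $K_1$ and $K_2$.
Hence every iterate of \eqref{eq:difference} is tame, and so are $f$ and $g$.

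Let $G$ be a gap of length $2^j$, and fix four strings that define a mixed difference across $G$.
For each position $i\in G$, the mixed difference of $\varphi_i$ vanishes, so that of $\varphi$ equals that of $-f_i$.
The four strings agree on $G$.
Averaging over $i\in G$ therefore gives $\delta_G(\varphi)\leq2\cD_{2^j}(f)$.
Likewise, $\delta_G(\psi)\leq2\cD_{2^j}(g)$.
The lemma follows from tameness and Lemma~\ref{lem:basic}~(i).

\subsection{Proof of Lemma~\ref{lem:quadratic}}

The constants $C_1,C_2,\ldots$ in this proof are absolute.
The function $\omega$ is decreasing, is at most $1$, and satisfies
\begin{equation}\label{eq:omega}
\omega(j)\leq C_1\omega(j+4),\qquad\sum_{j=1}^{m-1}\omega(j)\omega(m-j)\leq C_1\omega(m).
\end{equation}

Fix a gap $G$ of length $k\ell$, and divide it into blocks $1,\ldots,k$ of length $\ell$.
Let $G_{s,t}$ be the gap formed by blocks $s,\ldots,t$.
Choose $\tilde E$ with
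\[
\delta_{G_{2,k-2}}(\tilde E)=0,\qquad\norm{E-\tilde E}\leq E[k-3]\leq\eps\omega(k-3).
\]
By Lemma~\ref{lem:basic}, $\dist_G(L_vE)\leq E[k-3]+\delta_G(L_v\tilde E)$.
It remains to show that $\delta_G(L_v\tilde E)\leq C_0\eps^2\omega(k)$.

Take $\eps_0\leq1/4$.
Then $\delta_{G'}(\tilde E)\leq b+1$ for every cut $G'$, and $\delta_{G'}(\tilde E)\leq8\eps$ whenever $\abs{G'}\geq r$.
Writing $\delta_{s,t}\coloneqq\delta_{G_{s,t}}(\tilde E)$, we also have
\begin{equation}\label{eq:deltast}
\delta_{s,t}\leq4\eps\omega(t-s+1)+4\eps\omega(k-3)\quad\text{for }2\leq s\leq t\leq k,
\end{equation}
and $\delta_{2,t}=0$ for $t\geq k-2$.

\paragraph{A ratio of partition functions}
Fix $(w,u)$ on $G$, and fix two choices of $(w,u)$ on the right part.
For $0\leq t\leq k$, a \emph{past of level $t$} consists of all letters $z_L$ of the left part and the letters of $v$ in blocks $1,\ldots,t$.
For such a past $\zeta$, let $Z_t(\zeta)$ and $Z_t'(\zeta)$ be the sums of $e^{\tilde E}$ over the remaining letters of $v$, under the two choices.
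Let $g_t\coloneqq\lambda Z_t'/Z_t$, where the constant $\lambda$ makes $\max g_k=1$.
Then $g_{t-1}$ is the conditional expectation of $g_t$ when block $t$ is drawn with probabilities $Z_t/Z_{t-1}$.

Suppose that two pasts $\zeta,\zeta'$ of level $k$ agree on blocks $s,\ldots,k$.
As $z_R$ varies, $\tilde E(\zeta,z_R)-\tilde E(\zeta',z_R)$ stays in an interval of length $\delta_{s,k}$.
Both $\log(Z_k(\zeta)/Z_k(\zeta'))$ and $\log(Z_k'(\zeta)/Z_k'(\zeta'))$ lie in that interval, so
\begin{equation}\label{eq:terminal}
\abs{g_k(\zeta)-g_k(\zeta')}\leq\abs{\log g_k(\zeta)-\log g_k(\zeta')}\leq\delta_{s,k}.
\end{equation}
The same argument at the cut after block $k$ gives $e^{-b-1}\leq g_k\leq1$.
These bounds pass to every $g_t$.

Let $o_t\coloneqq\max g_t-\min g_t\leq1$, and put $o_{k+1}\coloneqq1$.
Switching between the two choices on the right changes $L_v\tilde E$ by the logarithm of an average of $g_0/\lambda$.
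Hence every mixed difference of $L_v\tilde E$ across $G$ with the data fixed above has absolute value at most $e^{b+1}o_0$.

\paragraph{A recursion for the oscillations}
For $1\leq s\leq t\leq k$, let $V_{s,t}$ be the largest difference of $g_t$ between pasts that agree on blocks $s,\ldots,t$.
If two pasts of level $t-1$ agree on blocks $s,\ldots,t-1$, then their laws of block $t$ are within total variation distance $\delta_{s,t-1}$.
Thus $V_{s,t-1}\leq V_{s,t}+\delta_{s,t-1}o_t$ for $s<t\leq k$.
Together with \eqref{eq:terminal}, this gives
\begin{equation}\label{eq:V}
V_{s,s}\leq\sum_{t=s+1}^{k+1}\delta_{s,t-1}\,o_t.
\end{equation}

Next take two arbitrary pasts of level $s\leq k-2$, and couple their continuations.
Block $s+1$ consists of $M$ pieces of length $r$.
Draw the pieces in order, each by a maximal coupling.
Whatever has been drawn so far, the two copies of the next piece agree with probability at least $e^{-b-1}$.
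After the first agreement, draw all remaining letters by one maximal coupling, which fails with probability at most $8\eps$.
So the two copies of block $s+2$ differ with probability at most $(1-e^{-b-1})^M+8\eps\leq9\eps$.

Consequently, $o_s\leq9\eps o_{s+2}+V_{s+2,s+2}$.
By \eqref{eq:V},
\begin{equation}\label{eq:renewal}
o_s\leq\sum_{t=s+2}^{k+1}\chi(s,t)\,o_t,\quad0\leq s\leq k-2,
\end{equation}
where $\chi(s,s+2)\coloneqq9\eps$ and $\chi(s,t)\coloneqq\delta_{s+2,t-1}$ for $t\geq s+3$.
Since $t-s\leq k+1$, the bounds \eqref{eq:omega} and \eqref{eq:deltast} give $\chi(s,t)\leq C_2\eps\omega(t-s)$.
Moreover, $\chi(0,t)=0$ for $t\geq k-1$.

\paragraph{Solving the recursion}
The terms with $t\geq k-1$ contribute at most $C_3\eps\omega(k-s)$ to \eqref{eq:renewal}.
Take $\eps_0\leq1/(2C_1C_2)$.
Downward induction on $s$, using \eqref{eq:omega}, then gives $o_s\leq2C_3\eps\omega(k-s)$ for all $s\leq k-2$.
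For $s=0$ the terms with $t\geq k-1$ vanish, and so
\[
o_0\leq\sum_{t=2}^{k-2}C_2\eps\omega(t)\cdot2C_3\eps\omega(k-t)\leq2C_1C_2C_3\eps^2\omega(k).
\]
The lemma holds with $C_0=2e^{b+1}C_1C_2C_3$.

\subsection{Proof of Theorem~\ref{thm:smooth}}

Take $w=(1,\ldots,1)$ in Section~\ref{sec:proof_main}, and use $(\alpha,\vartheta)$ as the parameter.
A partial derivative of $L_vE$ is the average of the same derivative of $E$, plus a fixed combination of joint cumulants of lower derivatives of $E$.
Each cumulant is bounded by a constant depending on its order times the product of the norms of its arguments.
So $L_u$ and $L_v$ preserve moderate sequences.
For the same reason, so does taking an expectation under $P$.

The solution of \eqref{eq:system} is smooth by the implicit function theorem.
For a nonzero multi-index $m$, differentiation gives
\[
\partial^m\varphi=c_1K_1\partial^m\psi+R_1,\qquad\partial^m\psi=c_2K_2\partial^m\varphi+R_2,
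\]
with $K_1$ and $K_2$ as in \eqref{eq:difference}.
The remainders are bounded by fixed polynomials in the norms of the derivatives of $c_1,c_2,H_1,H_2$ and of the lower derivatives of $\varphi$ and $\psi$.
The operators $K_1$ and $K_2$ have norm one, and $\abs{c_1c_2}$ is bounded away from $1$ on compact sets.
By \eqref{eq:size} and induction on the order of $m$, the sequences $\varphi$ and $\psi$ are moderate.
By \eqref{eq:Jformula}, so is the function $\Phi_n\coloneqq(\alpha-1)J_{[n]}$, and hence so is $d_n\coloneqq\Phi_n-2\Phi_{n-1}+\Phi_{n-2}$, where $\Phi_0=\Phi_{-1}=0$.

By Remark~\ref{rem:uniform}, $d_n=(\alpha-1)\nabla J_{[n]}$ is exponentially small on each compact box of parameters.
On such a box, Landau's inequality states that
\[
\norm{\partial_if}\leq C\big(\norm f+\norm f^{1/2}\norm{\partial_i^2f}^{1/2}\big).
\]
Applying it repeatedly shows that every partial derivative of $d_n$ is exponentially small in $n$.
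Thus $\Phi\coloneqq\sum_nd_n$ is infinitely differentiable, and $\Phi_n/n\to\Phi$ together with all derivatives.

By \eqref{eq:series}, $j_\alpha=\Phi/(\alpha-1)$.
Since $\Phi$ vanishes at $\alpha=1$, this quotient extends smoothly, with value $\partial_\alpha\Phi$ there.
At $\alpha=1$, the distributions $x$ and $y$ in \eqref{eq:Jformula} are the marginals of $p_{[n]}$, so $\partial_\alpha\Phi_n$ is the mutual information of $p_{[n]}$.
The same argument applies to $a_\alpha$, with \eqref{eq:Aformula} in place of \eqref{eq:Jformula}.

\subsection{Proof of Corollary~\ref{cor:testing}}

Let $\Phi_n$ and $\Phi$ be as in the preceding proof, and put $r\coloneqq\partial_\alpha\Phi$.
Then $\mathsf E_\alpha=(\alpha-1)r-\Phi$ and $\mathsf R_\alpha=\alpha r-\Phi$.

For achievability we test against universal distributions, as in \cite{TH}.
Under a stationary Markov source of order $k$, the probability of $u\in\cU^n$ depends only on its first $k$ letters and its counts of words of length $k+1$.
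If $k=k_n\to\infty$ slowly enough, these data take $e^{o(n)}$ values.
Let $\bar x$ be the distribution that picks one attainable value uniformly, and then a uniform string with that value.
Every stationary Markov source $\mu$ of order at most $k_n$ then satisfies $\mu_{[n]}\leq e^{o(n)}\bar x$.
Define $\bar y$ in the same way, and let $\Omega_n\coloneqq\{p_{[n]}\geq e^{nr}\bar x\otimes\bar y\}$.

By \eqref{eq:J} and $\alpha<1$, we have $\sum p_{[n]}^\alpha(\bar x\otimes\bar y)^{1-\alpha}\leq e^{\Phi_n}$.
Hence
\[
p_{[n]}(\Omega_n^c)\leq e^{n(1-\alpha)r+\Phi_n},\qquad(\bar x\otimes\bar y)(\Omega_n)\leq e^{-n\alpha r+\Phi_n}.
\]
This shows that $(\mathsf E_\alpha,\mathsf R_\alpha)$ is achievable.

Conversely, suppose that regions $\Omega_n$ achieve $\mathsf E>\mathsf E_\alpha$ and $\mathsf R>\mathsf R_\alpha$.
Let $Q_n\coloneqq x_{[n]}\otimes y_{[n]}$ be the minimizer of \eqref{eq:J}.
Given $\eps>0$, Theorem~\ref{thm:main} provides $k$ such that $\log x_{[n]}$ is within $n\eps$ of $\sum_{\abs I\leq k+1}\nabla\log x_I$.
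The terms of this sum are translation invariant and have bounded range.
By the Perron--Frobenius theorem, the sum equals $\log\mu_{[n]}+n\lambda+O(1)$ for a stationary Markov source $\mu$ of order $k$ and a constant $\lambda$.
Normalization forces $\abs\lambda\leq\eps$.
The same holds for $y_{[n]}$.
Since $\eps$ is arbitrary, $Q_n(\Omega_n)\leq e^{-n\mathsf R+o(n)}$.

Let $\pi_n\coloneqq e^{-\Phi_n}p_{[n]}^\alpha Q_n^{1-\alpha}$ and $S\coloneqq\log(p_{[n]}/Q_n)$.
The minimizer is an interior stationary point, so $\E_{\pi_n}S=\partial_\alpha\Phi_n=nr+o(n)$.
By Theorem~\ref{thm:main}, $\delta_G(\log\pi_n)$ is bounded at every cut, uniformly in $n$.
By the same theorem, $S$ is within $O(n/m)$ of a sum of functions of disjoint blocks of length at most $m$, each of norm $O(m)$.
Applying Lemma~\ref{lem:variance} and then letting $m$ grow shows that $S/n\to r$ in $\pi_n$-probability.

So, on a set of $\pi_n$-probability $1-o(1)$, both $\pi_n\leq e^{n\mathsf E_\alpha+o(n)}p_{[n]}$ and $\pi_n\leq e^{n\mathsf R_\alpha+o(n)}Q_n$ hold.
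It follows that
\[
1-o(1)\leq e^{n\mathsf E_\alpha+o(n)}p_{[n]}(\Omega_n^c)+e^{n\mathsf R_\alpha+o(n)}Q_n(\Omega_n).
\]
The right-hand side tends to zero, which is a contradiction.

\end{document}
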